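\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\Var}{Var}

\title[The logarithmic cost of Putinar-type certificates]{Sum-of-squares hierarchies on the simplex and the logarithmic cost of Putinar-type certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

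\begin{abstract}
Consider the minimization of a polynomial of fixed degree over the standard simplex in $n$ variables. The Schm\"udgen-type hierarchy reaches any prescribed relative error at a level independent of $n$. We show that the standard, Putinar-type hierarchy of Lasserre does not: the level it needs is $\Theta(\log n)$. It is therefore a quasi-polynomial approximation scheme, but not a polynomial one. For quadratic forms given by matrices with entries in $[0,1]$, the worst bound at level $r$ is of order $-(n^{\Theta(1/r)}-1)^2$, for $r$ up to a fixed power of $n$. For cubics, logarithmically many levels remain necessary when products of any fixed number of constraints are allowed. Our lower bounds on the level come from linear functionals whose generating series are negative or fractional powers of the generating series of a random clique. The matching certificates come from Jensen's inequality for a convex polynomial built from a Christoffel-Darboux kernel.
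\end{abstract}

\maketitle

\section{Introduction}
Let $n\ge2$, write $|\x|:=x_1+\dots+x_n$, and let
\[
\Delta_n:=\{\x\in\R^n: |\x|=1,\ x_i\ge0\quad(1\le i\le n)\}
\]
be the standard simplex. Given $f\in\R[\x]$ of degree $d$, we are interested in
\begin{equation}\label{EQ:problem}
f_{\min}:=\min_{\x\in\Delta_n}f(\x).
\end{equation}
This problem is NP-hard already for $d=2$. Indeed, by a theorem of Motzkin and Straus~\cite{MS}, the minimum of $\x^\top(I+A_G)\x$ is $1/\alpha(G)$ for a graph $G$ with adjacency matrix $A_G$ and stability number $\alpha(G)$. On the other hand, for fixed $d$ it has a polynomial-time approximation scheme (PTAS) based on linear programming~\cite{BdK,dKLP}. We ask whether the standard general-purpose method for polynomial optimization, Lasserre's hierarchy~\cite{Las01}, does equally well.

\subsection{Positivity certificates on the simplex}
Let $\Sigma[\x]$ be the cone of sums of squares, and put $\x^J:=\prod_{j\in J}x_j$ for $J\subseteq[n]$. The certificates of degree $2r$ that multiply at most $k$ constraints form the cone
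\[
\Q^k_{2r}:=\Big\{\sum_{|J|\le k}\sigma_J\x^J:\sigma_J\in\Sigma[\x],\ \deg(\sigma_J\x^J)\le2r\Big\}+(1-|\x|)\R[\x].
\]
The extreme cases are the \emph{quadratic module} $\Q:=\Q^1$ and the \emph{preordering} $\T:=\Q^n$, which appear in the Positivstellens\"atze of Putinar~\cite{Put} and Schm\"udgen~\cite{Sch}. Eliminating $x_n$ turns them into the cones that Slot~\cite{Slot} uses for the full-dimensional simplex in $\R^{n-1}$. Each family of cones $\mathcal C=\Q^k$ gives a hierarchy of lower bounds
\[
\lb(f,\mathcal C)_r:=\sup\{\lambda\in\R:f-\lambda\in\mathcal C_{2r}\}\le f_{\min}.
\]
The bound at \emph{level} $r$ is a semidefinite program of size $n^{O(r)}$. We measure its quality by the worst-case relative error
\[
\err(\mathcal C;n,d,r):=\sup_f\frac{f_{\min}-\lb(f,\mathcal C)_r}{f_{\max}-f_{\min}},
\]
where $f$ ranges over the polynomials of degree at most $d$ that are not constant on $\Delta_n$. We say that the hierarchy is a PTAS for degree $d$ if this error tends to zero as $r\to\infty$, uniformly in $n$.

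\subsection{Related work}
\subsubsection{Fixed dimension}
Following the analysis of Fang and Fawzi~\cite{FF} on the sphere, Slot~\cite{Slot} uses the Christoffel-Darboux kernel to prove a rate in $O(1/r^2)$ for $\T$. He asks for specialized results for $\Q$ on the simplex, as this is the hierarchy of greater practical relevance, and notes that his kernel is not known to lie in $\Q$. For the hypercube, results of this kind were given by Baldi and Slot~\cite{BS}.

For fixed $n$, the question has since been settled. Blomenhofer et al.~\cite{BGH} announce, with proofs verified in Lean, a rate in $O(1/r^4)$ for every Archimedean quadratic module that satisfies the linear independence constraint qualification; see also~\cite{ZG}. This covers the simplex. In that class of problems the rate is optimal even for the preordering, so the two hierarchies have the same worst-case rate. The constants in these results depend on $n$.

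\subsubsection{Growing dimension}
Bomze and de Klerk~\cite{BdK} (for $d=2$) and de Klerk, Laurent and Parrilo~\cite{dKLP} analyze certificates that are nonnegative combinations of monomials. Their work gives
\begin{equation}\label{EQ:ptas}
\err(\T;n,d,r)=O_d(1/r)\qquad\text{uniformly in }n.
\end{equation}
To our knowledge, it was not known whether a uniform bound holds for $\Q$ with any rate. Laurent and Vargas~\cite{LV} study \emph{finite} convergence of the Putinar-type bounds for the Motzkin-Straus program. Logarithmic degree bounds are known for approximate Nash equilibria~\cite{HNW}, where, unlike for \eqref{EQ:problem}, no PTAS is expected to exist.

\subsection{Our contributions}
Our main result determines the level at which the Putinar-type hierarchy reaches a given relative error.

\begin{theorem}\label{THM:main}
Fix $d\ge2$ and $\epsilon>0$. As $n\to\infty$, the smallest level $r$ for which $\err(\Q;n,d,r)\le\epsilon$ is $\Theta(\log n)$.
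\end{theorem}

Thus Lasserre's hierarchy is not a PTAS, even for standard quadratic programming. Its semidefinite programs must have size $n^{\Theta(\log n)}$ to give a guarantee that linear programs of polynomial size already give. Theorem~\ref{THM:main} follows from two quantitative statements.

\begin{theorem}\label{THM:lower}
For all sufficiently large $n$ and all $1\le r\le n^{1/400}$, there is a symmetric matrix $A\in\{0,1\}^{n\times n}$ such that
\[
\lb(\x^\top A\x,\Q)_r\le-\frac1{500}\big(n^{1/(400r)}-1\big)^2.
\]
\end{theorem}

\begin{theorem}\label{THM:upper}
Let $d\ge1$ and $r\ge5d$.
\begin{enumerate}
\item[(i)] If $f=\sum_{i\in[n]^d}\beta_i\,x_{i_1}\cdots x_{i_d}$ with all $\beta_i\in[0,1]$, then
\[
\lb(f,\Q)_r\ge-4\big(n^{10d^2/r}-1\big)^2.
\]
\item[(ii)] There is a constant $C_d$, depending only on $d$, such that $\err(\Q;n,d,r)\le C_d\,n^{20d^2/r}$, and such that for $r\ge\log n$,
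\[
\err(\Q;n,d,r)\le C_d\Big(\frac{\log n}{r}\Big)^{2/3}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{THM:lower} and Theorem~\ref{THM:upper}(i) agree up to their constants, which we have not optimized. They show that the relative error at any fixed level grows at least like a power of $n$. They also show that, for $n^{-1/400}\le\epsilon\le1$, the worst-case degree of a Putinar-type certificate for $\x^\top A\x+\epsilon$ with $A\in[0,1]^{n\times n}$ is
\[
\Theta\big(\log n/\sqrt\epsilon\big).
\]
All these polynomials lie in $\T_2$.

\begin{example}
Let $r\le c\log n$ for a small absolute constant $c>0$. Then the matrix $A$ of Theorem~\ref{THM:lower} has $\lb(\x^\top A\x,\Q)_r<-1$. So $\Q_{2r}$ does not contain the form $|\x|^2+\x^\top A\x$, although every entry of its matrix is $1$ or $2$.

Next, let $G$ consist of two cliques of size $n$, joined according to $A$. Then $G$ is a perfect graph with $\alpha(G)=2$, and on $\Delta_{2n}$ its Motzkin-Straus objective is
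\[
f_G=|\x|^2+|\y|^2+2\x^\top A\y=\tfrac12+\tfrac12(|\x|-|\y|)^2+2\x^\top A\y.
\]
The Schm\"udgen-type bound is therefore exact at level one. Substituting $(\x/2,\x/2)$ for $(\x,\y)$ in a certificate shows that $\lb(f_G,\Q)_r<0$. At this level, the Putinar-type hierarchy gives no bound on $\alpha(G)$ at all.
\end{example}

A natural remedy is to add some products of constraints, such as $x_ix_j\ge0$, to the description of the simplex. Our last result shows that no fixed number of factors yields a PTAS.

\begin{theorem}\label{THM:products}
For every $k\ge1$ there is a $c_k>0$ such that, for all sufficiently large $n$ and all $r\le c_k\log n$,
\[
\err(\Q^k;n,3,r)\ge\frac1{12(k+1)^4}.
\]
\end{theorem}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}\small
\begin{tabular}{cccc}
\textbf{certificate}&\textbf{error}&\textbf{range}&\textbf{reference}\\\hline
$\T$&$O(1/r^2)$&$n$ fixed&\cite{Slot}\\
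$\Q$&$O(1/r^4)$&$n$ fixed&\cite{BGH}\\
$\T$&$O(1/r)$&all $n$&\cite{BdK,dKLP}\\
$\Q$&$n^{\Theta(1/r)}$&$5d\le r\le\log n$&Theorems~\ref{THM:lower}, \ref{THM:upper}\\
$\Q$&$O((\log n/r)^{2/3})$&$r\ge\log n$&Theorem~\ref{THM:upper}\\
$\Q$&$\Omega((\log n/r)^2)$&$r\le n^{1/400}$&Theorem~\ref{THM:lower}\\
$\Q^k$&$\Omega(1/k^4)$&$r\le c_k\log n$, $d\ge3$&Theorem~\ref{THM:products}\\\hline
\end{tabular}
\caption{Error bounds on the simplex for fixed $d\ge2$, up to constant factors. Only in the first two rows do the constants depend on $n$.}
\end{table}

\subsection{Outline of the proof technique}
Let $f$ be a form of degree $d\le2r$, and let $m\in\{2r,2r+1\}$ have the parity of $k$. To rule out a certificate in $\Q^k_{2r}$, we look for a linear functional $L:\R[\x]\to\R$ with three properties:
\begin{align}
&L(\x^\alpha q^2)\ge0\quad\text{whenever }|\alpha|\le k\text{ and }\deg q\le r,\tag{P1}\label{P1}\\
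&L(|\x|^m)>0,\tag{P2}\label{P2}\\
&L(f\,|\x|^{m-d})\le-\epsilon\,L(|\x|^m).\tag{P3}\label{P3}
\end{align}

\begin{lemma}\label{LEM:outline}
If $L$ satisfies \eqref{P1}, \eqref{P2} and \eqref{P3}, then $\lb(f,\Q^k)_r\le-\epsilon$.
\end{lemma}
\begin{proof}
In a certificate for $f-\lambda$, substitute $\x/|\x|$ for $\x$ and multiply by $|\x|^m$. This writes $f|\x|^{m-d}-\lambda|\x|^m$ as a sum of forms $\x^J|\x|^jq^2$ of degree $m$, where $|J|\le k$, $j\in\{0,1\}$ and $\deg q\le r$. If $j=1$, then $|J|\le k-1$ by parity. So $L$ is nonnegative on each of these forms by \eqref{P1}, and $\lambda\le-\epsilon$ follows.
\end{proof}

We describe $L$ by its generating series $L(e^{\va\cdot\x})$. Let $D$ be a random point of the simplex, supported on a clique of a graph, and let $F(\va)=\E e^{-t\va\cdot D}$ with $t>0$. For a positive integer $j$, the series $F^j$ belongs to a sum of $j$ independent cliques, each of mass $-t$. We use $F^{-\kappa}$ with $\kappa>0$, which one may think of as a \emph{negative number of cliques of negative mass}. The two signs cancel when we multiply by one coordinate $x_i$. They do not cancel when we multiply by two coordinates from the same clique, and this produces \eqref{P3}.

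Property \eqref{P1} would follow if the kernel $F(\va+\vb)$ had only one positive eigenvalue. We arrange this by subtracting a small multiple of another moment kernel. That is possible when $D$ is \emph{hidden}, in the sense that a few vertices sampled from it reveal almost nothing about it. Cliques in an $n$-vertex graph can be hidden from $\Omega(\log n)$ samples, which is the source of the logarithm.

For Theorem~\ref{THM:products} we use a positive but fractional number of cliques. Interpolating an integer parameter is the idea behind Grigoriev's knapsack lower bound~\cite{Gri}. Potechin~\cite{Pot} applies it, with a fractional number of parts, to a Tur\'an-type problem with Boolean edge variables.

For Theorem~\ref{THM:upper} we start from the sampling proof of \eqref{EQ:ptas}; see~\cite{dKLS}. There, each sample costs one more factor $x_i$. We apply a steep convex polynomial and then discard each factor at once, using $x_i\le1$. This loses a factor $n$ per sample, which a polynomial of logarithmic degree can absorb.

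\subsection*{Organization}
Section~\ref{SEC:prelim} collects preliminaries. We construct the functional $L$ in Section~\ref{SEC:construction} and evaluate it in Section~\ref{SEC:analysis}, proving Theorem~\ref{THM:lower}. Theorem~\ref{THM:products} is proved in Section~\ref{SEC:products}, and Theorems~\ref{THM:upper} and~\ref{THM:main} in Section~\ref{SEC:upper}. The hidden cliques are constructed in Appendix~\ref{APP:hidden}.

\section{Preliminaries}\label{SEC:prelim}
\subsection{Notations}
We write $\ve_u$ for the unit vectors, $\one$ for the all-ones vector, and $\|X\|_2=(\E X^2)^{1/2}$ for a random variable $X$. A form $q$ of degree $l\ge1$ has a unique symmetric multilinear form $\hat q$ with $\hat q(\x,\dots,\x)=q(\x)$. With $\xi$ uniform on $\{0,1\}^l$, the polarization formula reads
\begin{equation}\label{EQ:polar}
\hat q(\ve_{u_1},\dots,\ve_{u_l})=\frac{(2l)^l}{l!}\,\E_\xi\Big[(-1)^{l-|\xi|}\,q\Big(\frac1l\sum_{j=1}^l\xi_j\ve_{u_j}\Big)\Big],\qquad\frac{(2l)^l}{l!}\le(2e)^l.
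\end{equation}
Setting variables to zero maps certificates to certificates. It therefore suffices to construct the forms for Theorems~\ref{THM:lower} and~\ref{THM:products} in \emph{at most} $n$ variables.

\subsection{Generating series and positive kernels}
Linear functionals $L$ on $\R[\x]$ correspond bijectively to formal power series $Z(\va)=\sum_\alpha L(\x^\alpha)\va^\alpha/\alpha!$. The series of $q\mapsto L(\x^\alpha q)$ is $\partial^\alpha Z$. Real powers of a series with positive constant term are defined by the binomial series.

Fix the level $r$. A \emph{kernel} is a series $K(\va,\vb)=\sum K_{\alpha\beta}\va^\alpha\vb^\beta$ with $K_{\alpha\beta}=K_{\beta\alpha}$. We write $K\succeq0$ if the matrix $(K_{\alpha\beta})_{|\alpha|,|\beta|\le r}$ is positive semidefinite. Then \eqref{P1} says precisely that
\begin{equation}\label{EQ:P1kernel}
(\partial^\alpha Z)(\va+\vb)\succeq0\qquad(|\alpha|\le k).
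\end{equation}
We have $K\succeq0$ if and only if $K$ is a sum of kernels $g(\va)g(\vb)$, modulo terms of degree greater than $r$ in $\va$ or in $\vb$. Hence positivity is preserved under products, as well as under sums, integrals and coefficientwise limits. In particular, inequalities between positive kernels may be multiplied.

The next fact is classical, and familiar from the theory of complete Pick kernels~\cite{AM}.

\begin{lemma}\label{LEM:pick}
Let $K=g(\va)g(\vb)-P(\va,\vb)$, where $g(0)=1$, $P\succeq0$ and $P(0,0)<1$. Then $K^{-\kappa}\succeq0$ for every $\kappa>0$.
\end{lemma}
\begin{proof}
We have $K^{-\kappa}=\sum_{j\ge0}\binom{\kappa+j-1}{j}P^jg(\va)^{-\kappa-j}g(\vb)^{-\kappa-j}$. Each term is a positive kernel, and the sum converges coefficientwise because $0\le P(0,0)<1$.
\end{proof}

\subsection{Orthogonal polynomials}
We need two estimates for a univariate polynomial $q=\sum_lq_lz^l$ of degree at most $r$. Both follow by expanding $q$ in an orthonormal basis and applying the Cauchy-Schwarz inequality; see~\cite{Sze} for the polynomials involved.

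Let $\rho$ be an exponential random variable with mean $1/(6r)$. The Laguerre polynomials $\sum_l\binom jl(-6rz)^l/l!$ are orthonormal for its law. Since $r^l/l!\le e^l\binom rl$ for $l\le r$, we get
\begin{equation}\label{EQ:laguerre}
|q_l|\le\sqrt{r+1}\,(6e)^l\binom rl^2\|q(\rho)\|_2.
\end{equation}
The Legendre polynomial of degree $j$ is bounded in absolute value by $(2\max\{1,|z|\})^j$. So if $I$ is an interval of length one, and $z$ has distance at most $i$ from $I$ for an integer $i\ge1$, then
\begin{equation}\label{EQ:legendre}
q(z)^2\le(r+1)^2(4i+2)^{2r}\int_Iq^2\le144^{ri}\int_Iq^2.
\end{equation}

\section{Construction of the linear functional}\label{SEC:construction}
\subsection{Hidden cliques}
Let $D$ be a random point of $\Delta_N$. Given $D$, let $u_1,u_2,\ldots\in[N]$ be independent samples with law $D$. We call $D$ \emph{$\ell$-hidden} if, for all $l\le\ell$ and all $\varphi:[N]^l\to\R$,
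\begin{equation}\label{EQ:hidden}
\Var\big(\E[\varphi(u_1,\dots,u_l)\mid D]\big)\le4^{-\ell}\,\E\,\varphi(u_1,\dots,u_l)^2.
\end{equation}

\begin{lemma}\label{LEM:hidden}
Let $\ell,\omega\ge1$ be integers. There exist $N\le2^{24\omega^2\ell}$, a symmetric matrix $A\in\{0,1\}^{N\times N}$ with unit diagonal, and an $\ell$-hidden random point $D\in\Delta_N$ with mean $\vp$, such that
\[
D^\top AD=1\ \text{ almost surely},\qquad\theta:=\vp^\top A\vp\le(3/5)^\omega.
\]
\end{lemma}
The proof is in Appendix~\ref{APP:hidden}. The first identity says that $A_{uv}=1$ for all $u,v$ in the support of $D$.

\subsection{A variance inequality}
We now bound the fluctuations of $q(tD)$ by the size of $q$ on the nonnegative orthant, even when $t$ is negative. For this we define a random vector $Y\ge0$. Choose a \emph{branch} $l\in\{0,\dots,\ell\}$ uniformly, and put
\[
Y_0=D\ \text{ if }l=0,\qquad Y_0=\frac1l\sum_{j=1}^l\xi_j\ve_{u_j}\ \text{ if }l\ge1,
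\]
where the $\xi_j$ are independent fair bits. Let $Y=\rho Y_0$, with $\rho$ an independent exponential variable of mean $1/(6r)$. Note that $|Y|\le\rho$.

\begin{lemma}\label{LEM:variance}
Let $D$ be $\ell$-hidden, let $t\in\R$, and put
\begin{equation}\label{EQ:eta}
\eta:=2^{1-\ell}\,r\,\big(1+10\sqrt{|t|}\big)^{4r}.
\end{equation}
Then $\Var q(tD)\le\eta\,\E\,q(Y)^2$ for every polynomial $q$ of degree at most $r$.
\end{lemma}
\begin{proof}
Write $q=\sum_lq_l$ with $q_l$ homogeneous of degree $l$, and apply \eqref{EQ:laguerre} to $z\mapsto q(zY_0)$. Each branch has probability $1/(\ell+1)$. Conditioned on any one branch, the $L^2$-norm of $q_l(Y_0)$ is therefore at most
\[
\Lambda_l:=\sqrt{(r+1)(\ell+1)}\,(6e)^l\binom rl^2\|q(Y)\|_2.
\]
We claim that $q_l(D)$ has standard deviation at most $2^{-\ell}(2e)^l\Lambda_l$. For $l>\ell$ this follows from branch $0$. For $1\le l\le\ell$, let $\varphi=\hat q_l(\ve_{u_1},\dots,\ve_{u_l})$, so that $q_l(D)=\E[\varphi\mid D]$. By \eqref{EQ:polar} and branch $l$, we have $\|\varphi\|_2\le(2e)^l\Lambda_l$, and the claim follows from \eqref{EQ:hidden}.

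Since $12e^2\le100$, we have
\[
\sum_l(12e^2|t|)^l\binom rl^2\le\big(1+10\sqrt{|t|}\big)^{2r}.
\]
The triangle inequality now gives
\[
\Var q(tD)\le4^{-\ell}(r+1)(\ell+1)\big(1+10\sqrt{|t|}\big)^{4r}\,\E\,q(Y)^2.
\]
Finally, $r+1\le2r$ and $\ell+1\le2^\ell$.
\end{proof}

\subsection{Negative powers}
Fix $t>0$. Take $N$, $A$ and $D$ from Lemma~\ref{LEM:hidden} with $\omega=1$, and $\eta$ from \eqref{EQ:eta}. Define
\[
F(\va):=\E e^{-t\va\cdot D},\qquad G(\va):=\E e^{\va\cdot Y},\qquad\Phi:=F-\eta G.
\]
We work with $B:=\lceil4/t\rceil$ blocks $\x^{(1)},\dots,\x^{(B)}$ of $N$ variables each, and put $\kappa:=1/(Bt)\le1/4$. Our objective $f$ and the generating series $Z$ of our functional $L$ are
\begin{equation}\label{EQ:fZ}
f:=\sum_{j=1}^B(\x^{(j)})^\top A\,\x^{(j)},\qquad Z:=\prod_{j=1}^B\Phi(\va^{(j)})^{-\kappa}.
\end{equation}

\begin{proposition}\label{PROP:P1}
If $\eta<1$, then $L$ satisfies \eqref{P1} with $k=1$.
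\end{proposition}
\begin{proof}
In terms of the covariance kernel $C(\va,\vb):=F(\va+\vb)-F(\va)F(\vb)$, Lemma~\ref{LEM:variance} says that $P:=\eta G(\va+\vb)-C\succeq0$. Moreover,
\[
\Phi(\va+\vb)=F(\va)F(\vb)-P(\va,\vb),\qquad P(0,0)=\eta.
\]
By Lemma~\ref{LEM:pick}, all negative powers of $\Phi(\va+\vb)$ are positive kernels. Next,
\[
\partial_i\Phi^{-\kappa}=\kappa\,\Phi^{-\kappa-1}\cdot\big(t\,\E[D_ie^{-t\va\cdot D}]+\eta\,\E[Y_ie^{\va\cdot Y}]\big).
\]
Since $D_i,Y_i\ge0$, the last factor is the generating series of a positive measure, and so gives a positive kernel. Taking products over the blocks proves \eqref{EQ:P1kernel}.
\end{proof}

\section{Analysis of the linear functional}\label{SEC:analysis}
\subsection{The value of the objective}
It remains to verify \eqref{P2} and \eqref{P3} for \eqref{EQ:fZ}, with $m=2r+1$.

\begin{proposition}\label{PROP:value}
There is an absolute constant $\zeta_0\in(0,1)$ with the following property. If
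\begin{equation}\label{EQ:zeta}
\zeta:=12\,r\,2^{-\ell}\big(1+10\sqrt t\big)^{10r}(1+1/t)^2\le\zeta_0,
\end{equation}
then $\eta<1$, and $L$ satisfies \eqref{P2} and \eqref{P3} with $\epsilon=t/5$.
\end{proposition}
\begin{proof}
Clearly $\eta\le\zeta$. The numbers $L(|\x|^j)$ and $L(f|\x|^j)$ are the $j$th derivatives at $z=0$ of $Z(z\one)$ and $(f(\partial)Z)(z\one)$. To compute these series, put
\[
g_0=\E e^{z(t+|Y|)},\qquad\mathbf g_1=\E[Ye^{z(t+|Y|)}],\qquad g_2=\E[Y^\top AYe^{z(t+|Y|)}].
\]
As $|D|=1$ and $D^\top AD=1$, we have at $\va=z\one$:
\begin{gather*}
\Phi=e^{-tz}(1-\eta g_0),\qquad\nabla\Phi=-e^{-tz}(t\vp+\eta\mathbf g_1),\\
\langle A,\nabla^2\Phi\rangle=e^{-tz}(t^2-\eta g_2).
\end{gather*}
Using $B\kappa t=1$, we obtain $Z(z\one)=e^zH_0$ and $(f(\partial)Z)(z\one)=te^zH_1$, where
\begin{align*}
H_0&=(1-\eta g_0)^{-1/t},\\
H_1&=H_0\cdot\Big[(\kappa+1)\frac{(\vp+\eta\mathbf g_1/t)^\top A(\vp+\eta\mathbf g_1/t)}{(1-\eta g_0)^2}-\frac{1-\eta g_2/t^2}{1-\eta g_0}\Big].
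\end{align*}

To control the terms involving $\eta$, we use the seminorm
\[
\|H\|:=\sum_{j\le m}\binom mj|H^{(j)}(0)|
\]
on $\R[[z]]$. It is submultiplicative, because $\binom mj\binom ji\le\binom mi\binom m{j-i}$. It also satisfies $\|1\|=1$ and $|(e^zH)^{(j)}(0)|\le\|H\|$ for $j\le m$.

The weights $1$, $|Y|$ and $Y^\top AY$ are at most $e^{2\rho}$, and $m+2\le5r$. Hence each of $\|g_0\|$, $\sum_i\|(\mathbf g_1)_i\|$ and $\|g_2\|$ is at most
\[
\E[e^{2\rho}(1+t+\rho)^m]\le(1+t)^m\,\E e^{5r\rho}=6(1+t)^m\le6\big(1+10\sqrt t\big)^{6r}.
\]
After multiplication by $\eta$, this bound equals $\zeta/(1+1/t)^2$. Expanding the powers of $1-\eta g_0$ in binomial series, we conclude that for small $\zeta$,
\[
\|H_0-1\|=O(\zeta),\qquad\|H_1-((\kappa+1)\theta-1)\|=O(\zeta),
\]
with absolute constants. Now $(\kappa+1)\theta-1\le\frac54\cdot\frac35-1=-\frac14$. Thus $L(|\x|^m)=1+O(\zeta)$ and $L(f|\x|^{m-2})\le t(-\frac14+O(\zeta))$, which proves the proposition.
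\end{proof}

\subsection{Proof of Theorem~\ref{THM:lower}}
Given a large $n$ and $r\le n^{1/400}$, choose
\[
\ell=\Big\lfloor\frac{\log_2n}{25}\Big\rfloor,\qquad t=\frac1{100}\big(n^{1/(400r)}-1\big)^2.
\]
Then $t\ge(\log n/(4000r))^2\ge1/r^2$, so $B\le5r^2$. The form $f$ in \eqref{EQ:fZ} has a symmetric $0/1$ matrix, and its number of variables is $BN\le5n^{1/200}n^{24/25}\le n$. Moreover,
\[
\zeta\le12r\cdot2n^{-1/25}\cdot n^{1/40}\cdot4r^4\le96\,n^{-1/400},
\]
so \eqref{EQ:zeta} holds for large $n$. By Proposition~\ref{PROP:P1}, Proposition~\ref{PROP:value} and Lemma~\ref{LEM:outline}, we have $\lb(f,\Q)_r\le-t/5$. \qed

\section{Products of boundedly many constraints}\label{SEC:products}
We now prove Theorem~\ref{THM:products}. Fix $k$. Since the error is nonincreasing in $r$, we may assume $r\ge2$. Take $N$, $A$ and $D$ from Lemma~\ref{LEM:hidden}, with $\omega=\omega(k)$ so large that $\theta\le1/(48(k+1)^4)$. The parameter $\ell$ is chosen at the end.

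\subsection{The objective}
Consider the graph on $[N]$ in which $u$ and $v$ are adjacent when $A_{uv}=0$. Let $e_2=\sum x_ux_v$ and $e_3=\sum x_ux_vx_w$, where the sums run over its ordered edges and ordered triangles. With $y_s:=1-1/s$, define the cubic form
\[
f:=e_3-(2y_k+2y_{k+1}-1)\,|\x|\,e_2+2y_ky_{k+1}|\x|^3.
\]
Clearly $f\le3$ on $\Delta_N$. The inequality $f\ge0$ is due to Bollob\'as~\cite{Bol}, and we recall its proof.

Take a minimizer of smallest support. Since $f$ is affine in the direction $\ve_u-\ve_v$ for nonadjacent $u,v$, any two vertices $u,v$ of the support are adjacent. If we vary $x_u,x_v$ with their sum fixed, then $f=c_0+c_1x_ux_v$. Minimality of the support forces $c_1<0$, and hence $x_u=x_v$. So the minimizer is uniform on $s$ pairwise adjacent vertices, for some integer $s$. There $e_2=y_s$ and $e_3=y_s(2y_s-1)$, which gives
\begin{equation}\label{EQ:turan}
f=2(y_s-y_k)(y_s-y_{k+1})\ge0.
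\end{equation}
Our functional will imitate the value $s=M:=k+\frac12$.

\subsection{Fractional powers}
In this section, let $F(\va)=\E e^{\va\cdot D}$ and $G(\va)=\E e^{\va\cdot Y}$, and let $\eta$ be given by \eqref{EQ:eta} with $t=1$. For $0<\tau\le1/4$, let $\pi$ be the Dirac measure at $M$ plus $\tau$ times the Lebesgue measure on $[k,k+1]$. Define $L$ by the series
\[
Z:=H\cdot\int F^\mu\,d\pi(\mu),\qquad H:=\sum_{i\ge0}\tau^iG^i=(1-\tau G)^{-1}.
\]

\begin{lemma}\label{LEM:fractional}
If $\eta\le\tau^2/(4(k+1)^{k+1}144^r)$, then $L$ satisfies \eqref{P1}.
\end{lemma}
\begin{proof}
Here $F$, $G$, $H$ and their derivatives are evaluated at $\va+\vb$ unless indicated otherwise. All of them are positive kernels. Write $(\mu)_j=\mu(\mu-1)\cdots(\mu-j+1)$. By the product and chain rules, $\partial^\alpha Z$ with $|\alpha|\le k$ is a sum of positive kernels, each multiplied by one of
\[
K_j:=H\int(\mu)_jF^{\mu-j}\,d\pi(\mu)\qquad(0\le j\le k).
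\]
It suffices to show that $K_j\succeq0$. Note that $1\le(\mu)_j\le(k+1)^k$ on $[k,k+1]$.

Let $C=F(\va+\vb)-F(\va)F(\vb)$ and $E_\nu=F(\va)^\nu F(\vb)^\nu\succeq0$. Then
\[
K_j=\sum_{i\ge0}\int(\mu)_j\binom{\mu-j}i\,C^iH\,E_{\mu-j-i}\,d\pi(\mu).
\]
Put $S=\int_k^{k+1}E_{\mu-j}\,d\mu$. The term with $i=0$ is at least $\tau HS$.

Now let $i\ge1$. Lemma~\ref{LEM:variance} gives $0\preceq C\preceq\eta G$, and $(\tau G)^iH\preceq H$ by the definition of $H$. So $0\preceq C^iH\preceq(\eta/\tau)^iH$. The coefficients of $F(\va)^\nu$ up to degree $r$ are polynomials in $\nu$ of degree at most $r$. The quadratic form of $E_\nu$ at a fixed vector is thus the square of such a polynomial, and \eqref{EQ:legendre} gives $E_{\mu-j-i}\preceq144^{ri}S$. Finally, $|\binom{\mu-j}i|\le(k+1)^i$, and $\pi$ has mass at most $2$. Altogether,
\[
K_j\succeq\Big(\tau-2(k+1)^k\sum_{i\ge1}\big((k+1)144^r\eta/\tau\big)^i\Big)HS\succeq0.\qedhere
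\]
\end{proof}

\subsection{Proof of Theorem~\ref{THM:products}}
Let $L_\mu$ be the functional with series $F^\mu$. Since $F(\va+z\one)=e^zF(\va)$, we have $L_\mu(|\x|q)=\mu L_\mu(q)$ for all $q$. By the chain rule, the moment tensors of $L_\mu$ of order at most three have $\ell_1$-norm $O_k(1)$ for $\mu\in[k,k+1]$. The functional with series $F^\mu G^i$ is $q\mapsto\E L_\mu(q(\x+W_i))$, where $W_i$ is a sum of $i$ independent copies of $Y$.

Let $q$ be $f$ or $|\x|^3$, whose coefficient tensors have entries of absolute value at most $6$. As $m\le3r$, it follows that
\[
\big|\E L_\mu\big(q(\x+W_i)\,|\x+W_i|^{m-3}\big)\big|\le O_k(1)\,(k+1)^m\,\E e^{m|W_i|}\le O_k(1)\,(k+1)^m2^i.
\]
Summing over $i$ and integrating over $\mu$ gives
\begin{equation}\label{EQ:mainterm}
L(q|\x|^{m-3})=M^{m-3}L_M(q)+O_k\big(\tau(k+1)^m\big).
\end{equation}
The support of $D$ contains no edge of our graph. Hence
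\[
L_M(e_2)=(M)_2\,e_2(\vp),\qquad L_M(e_3)=(M)_3\,e_3(\vp),
\]
where $e_2(\vp)=1-\theta$ and $1-3\theta\le e_3(\vp)\le1$. As in \eqref{EQ:turan}, we find
\[
\frac{L_M(f)}{M^3}\le2(y_M-y_k)(y_M-y_{k+1})+6\theta=-\frac1{2k(k+1)M^2}+6\theta\le-\frac3{8(k+1)^4}.
\]
Choose $\tau=c(k+1)^{-3r}$ with $c=c(k)>0$ small enough. Then \eqref{EQ:mainterm} gives \eqref{P2} and \eqref{P3} with $\epsilon=1/(4(k+1)^4)$. By \eqref{EQ:eta}, Lemma~\ref{LEM:fractional} applies for some $\ell=O_k(r)$. Then $N\le2^{O_k(r)}\le n$ whenever $r\le c_k\log n$. Since $0\le f\le3$ on the simplex, Lemma~\ref{LEM:outline} completes the proof. \qed

\section{Construction of Putinar-type certificates}\label{SEC:upper}
\subsection{Selecting a convex polynomial}
Fix an integer $s\ge1$ and put $w=2s+1$. With $T_j$ the Chebyshev polynomials, let
\[
U(z):=\frac1w\Big(1+2\sum_{j=1}^sT_j(1-2z)\Big),\qquad\Psi(y):=\int_y^1(z-y)\,U(z)^6\,dz.
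\]
Up to scaling, $U$ is the Christoffel-Darboux kernel of the Chebyshev measure on $[0,1]$, with one argument set to $0$. The polynomial $\Psi$ has degree $6s+2$, with $\Psi''=U^6$ and $\Psi(1)=\Psi'(1)=0$. It is therefore convex and nonnegative on $\R$, hence a sum of squares, and $\Psi'<0$ on $(-\infty,1)$.

\begin{lemma}\label{LEM:psi}
Let $m\ge1$ and $\delta=n^{m/s}-1$. Then $\Psi(-4\delta^2)\ge n^m\Psi(0)$.
\end{lemma}
\begin{proof}
For $z=\sin^2\phi$ we have $U(z)=\sin(w\phi)/(w\sin\phi)$. Thus $|U(z)|\le\min\{1,1/(w\sqrt z)\}$ on $[0,1]$, and $\Psi(0)\le\frac32w^{-4}$.

For $z=-\sinh^2\phi\le-\delta^2$ with $\phi>0$, we have $e^\phi\ge1+\delta$. By the arithmetic-geometric mean inequality,
\[
U(z)\ge\frac1w\sum_{j=0}^se^{2j\phi}\ge\frac12(1+\delta)^s=\frac12n^m.
\]
Integrating over $[-4\delta^2,-\delta^2]$ gives $\Psi(-4\delta^2)\ge\frac92\delta^4n^{6m}/64$. As $w\delta\ge2\log2>1$ and $n^{5m}\ge32$, we conclude that $\Psi(-4\delta^2)/\Psi(0)\ge\frac3{64}n^{6m}\ge n^m$.
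\end{proof}

We also use that
\begin{align*}
S(y,z)&:=\Psi(y)-\Psi(z)-\Psi'(z)(y-z)\\
&\phantom{:}=(y-z)^2\int_0^1(1-\vartheta)\,U(z+\vartheta(y-z))^6\,d\vartheta
\end{align*}
is a sum of squares of degree $6s+2$. This is the usual certificate for Jensen's inequality for sos-convex polynomials~\cite{HN,Las09}.

\subsection{Sampling one coordinate at a time}
After multiplying its terms by powers of $|\x|$, we may assume that $f$ is a form of degree $d$. For an integer $m\ge d$, define
\[
\hat f_m(\y_1,\dots,\y_m):=\binom md^{-1}\sum_{j_1<\dots<j_d}\hat f(\y_{j_1},\dots,\y_{j_d}).
\]
The values $\hat f_m(\ve_{i_1},\dots,\ve_{i_m})$ are the \emph{Bernstein coefficients} of $f$ of order $m$.

\begin{proposition}\label{PROP:convert}
Let $r\ge5d$ and $m\ge d$. If all Bernstein coefficients of $f$ of order $m$ lie in $[0,1]$, then
\[
f+4\big(n^{10dm/r}-1\big)^2\in\Q_{2r}.
\]
\end{proposition}
\begin{proof}
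Take $s=\lfloor r/(5d)\rfloor\ge r/(10d)$, so that $(6s+2)d+1\le2r$. Write $\equiv$ for equality modulo $1-|\x|$. For a word $i\in[n]^j$ with $0\le j\le m$, put
\[
g_i(\x):=\hat f_m(\ve_{i_1},\dots,\ve_{i_j},\x,\dots,\x).
\]
Each $g_i$ has degree at most $d$. The empty word gives $f$, and words of length $m$ give constants in $[0,1]$. Since $\hat f_m$ is affine in each argument, $g_i\equiv\sum_ux_ug_{iu}$ for $j<m$. It follows that
\[
\sum_{u=1}^n\Psi(g_{iu})-\Psi(g_i)\equiv\sum_{u=1}^n\Big[(1-x_u)\Psi(g_{iu})+x_u\,S(g_{iu},g_i)\Big].
\]
The right-hand side lies in $\Q_{2r}$, because $1-x_u\equiv\sum_{v\ne u}x_v$. The sum over all words of length less than $m$ telescopes, giving $\sum_{i\in[n]^m}\Psi(g_i)-\Psi(f)\in\Q_{2r}$.

Let $\epsilon=4(n^{m/s}-1)^2$. By Lemma~\ref{LEM:psi}, we have $\sum_{i\in[n]^m}\Psi(g_i)\le n^m\Psi(0)\le\Psi(-\epsilon)$. Therefore
\[
-\Psi'(-\epsilon)\,(f+\epsilon)=S(f,-\epsilon)+\big(\Psi(-\epsilon)-\Psi(f)\big)\in\Q_{2r}.
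\]
As $\Psi'(-\epsilon)<0$, this proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{THM:upper} and Theorem~\ref{THM:main}}
Theorem~\ref{THM:upper}(i) is the case $m=d$ of Proposition~\ref{PROP:convert}, after symmetrizing the coefficients $\beta_i$.

For part (ii), let $\Lambda$ be the difference between the largest and smallest Bernstein coefficients of $f$ of order $d$. Applying \eqref{EQ:polar} to $f-\frac12(f_{\max}+f_{\min})|\x|^d$ gives $\Lambda\le(2e)^d(f_{\max}-f_{\min})$. The coefficients of order $m$ are averages of those of order $d$, so they too lie in an interval of length $\Lambda$.

The coefficient $\hat f_m(\ve_{i_1},\dots,\ve_{i_m})$ averages $\hat f$ over $d$ of the $m$ arguments, drawn without replacement. Drawing with replacement instead gives $f(\frac1m\sum_j\ve_{i_j})\ge f_{\min}$, and a repetition occurs with probability at most $d^2/(2m)$. Every coefficient of order $m$ is therefore at least $f_{\min}-d^2\Lambda/(2m)$. (This is the classical estimate behind \eqref{EQ:ptas}.) After translating and scaling $f$, Proposition~\ref{PROP:convert} yields
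\[
\err(\Q;n,d,r)\le(2e)^d\Big(\frac{d^2}{2m}+4\big(n^{10dm/r}-1\big)^2\Big)\qquad(m\ge d).
\]
The choice $m=d$ gives the first bound in (ii). For $r\ge\log n$, take $m=d\lceil(r/\log n)^{2/3}\rceil$. Then $10dm\log n/r\le20d^2(\log n/r)^{1/3}$, and the second bound follows.

Finally, fix $d\ge2$ and $\epsilon>0$. By Theorem~\ref{THM:upper}(ii), the error is at most $\epsilon$ at a level $O(\log n)$. The forms of Theorem~\ref{THM:lower} take values in $[0,1]$ on $\Delta_n$. So for large $n$ and $r\le c\log n$, the error is at least $(e^{1/(400c)}-1)^2/500$, which exceeds $\epsilon$ when $c$ is small. This proves Theorem~\ref{THM:main}. \qed

\section{Concluding remarks}
\subsection*{Summary}
On the simplex, a fixed relative error takes $\Theta(\log n)$ levels of the Putinar-type hierarchy and $O(1)$ levels of the Schm\"udgen-type hierarchy. Convergence rates in fixed dimension do not detect this difference. In particular, no kernel with values in the quadratic module can prove an error bound that is uniform in $n$.

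\subsection*{The ball constraint}
One often adds $1-\|\x\|^2\ge0$ to the constraints. Modulo $1-|\x|$, this polynomial equals $\sum_i\big(x_i(1-x_i)^2+(1-x_i)x_i^2\big)$. Adding it therefore gains at most one level, and does not affect Theorem~\ref{THM:main}.

\subsection*{The dependence on the error}
For quadratic forms with nonnegative coefficients, we have determined the degree of certificates in terms of both $n$ and $\epsilon$. For general objectives we have not. For small $\epsilon$ and large $n$, our results place the required level between $\Omega(\epsilon^{-1/2}\log n)$ and $O_d(\epsilon^{-3/2}\log n)$.

\subsection*{Quadratic objectives}
Theorem~\ref{THM:products} uses a cubic. We do not know whether $\Q^k$ gives a PTAS for $d=2$ for some fixed $k\ge2$.

\appendix
\section{Construction of hidden cliques}\label{APP:hidden}
\begin{proof}[Proof of Lemma~\ref{LEM:hidden}]
Put $h=6\omega\ell$, and let $R$ be a uniformly random $h\times h$ matrix over $\mathbb F_2$. A \emph{left sample} is a pair $(w,Rw)$ and a \emph{right sample} is a pair $(v,R^\top v)$, with $w,v$ uniform in $\mathbb F_2^h$. Let $D=D_R$ be the law, given $R$, of a tuple
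\[
u=(w_i,\tilde w_i,v_i,\tilde v_i)_{i\le\omega},\qquad\tilde w_i=Rw_i,\quad\tilde v_i=R^\top v_i,
\]
of $\omega$ left and $\omega$ right samples, all independent. We identify $[N]$ with the set of tuples that occur for some $R$. Then $N\le2^{4\omega h}=2^{24\omega^2\ell}$.

\emph{The matrix.} Put $A_{uu'}=1$ if
\[
v_i'\cdot\tilde w_i=\tilde v_i'\cdot w_i\quad\text{and}\quad v_i\cdot\tilde w_i'=\tilde v_i\cdot w_i'\qquad(1\le i\le\omega),
\]
and $A_{uu'}=0$ otherwise. This matrix is symmetric. If $u$ is drawn from $D_R$ and $u'$ from $D_{R'}$, the conditions read $v_i'\cdot(R+R')w_i=0$ and $v_i\cdot(R+R')w_i'=0$. They always hold when $R=R'$, so $A$ has unit diagonal and $D^\top AD=1$. For fixed $R\ne R'$ they are $2\omega$ independent events, each of probability at most $3/4$. Taking $R$ and $R'$ independent gives
\[
\theta\le(9/16)^\omega+2^{-h^2}\le(3/5)^\omega.
\]

\emph{The variance bound.} A function $\varphi$ of $l\le\ell$ tuples is a function of $J\le2\omega\ell$ left or right samples $z_1,\dots,z_J$, which are independent given $R$. Write
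\[
\varphi-\E\varphi=\sum_{j=1}^J\varphi_j,\qquad\varphi_j=\E[\varphi\mid z_{\le j}]-\E[\varphi\mid z_{<j}].
\]
Fix $j$ and condition on $z_{<j}$. By symmetry, we may assume that $z_j$ is a left sample. Let $W$ and $V$ be the spans of the first components of the earlier left and right samples, respectively. Conditionally, $R$ is a fixed matrix plus a uniformly random linear map $\mathbb F_2^h/W\to V^\perp$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent, and $Rw$ is constant for $w\in W$. So $Rw$ and $Rw'$ are independent unless $w+w'\in W$.

The random variable
\[
\E[\varphi_j\mid R,z_{<j}]=2^{-h}\sum_w\varphi_j\big(z_{<j},(w,Rw)\big)
\]
has conditional mean zero. Each summand is correlated with at most $|W|\le2^J$ summands, so its conditional second moment is at most $2^{J-h}\,\E[\varphi_j^2\mid z_{<j}]$. Averaging over $z_{<j}$ and using Jensen's inequality gives $\|\E[\varphi_j\mid R]\|_2^2\le2^{J-h}\|\varphi_j\|_2^2$. The $\varphi_j$ are orthogonal, and $\E[\varphi\mid D]=\E[\varphi\mid R]$. Hence
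\[
\Var\big(\E[\varphi\mid D]\big)\le J\,2^{J-h}\,\E\varphi^2\le2^{2J-h}\,\E\varphi^2\le4^{-\ell}\,\E\varphi^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} J. Agler and J.E. McCarthy, \emph{Complete Nevanlinna-Pick kernels}, J. Funct. Anal. 175 (2000).
\bibitem{BS} L. Baldi and L. Slot, \emph{Degree bounds for Putinar's Positivstellensatz on the hypercube}, SIAM J. Appl. Algebra Geom. 8 (2024).
\bibitem{BGH} A.T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L.F. Vargas and J. Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638 (2026).
\bibitem{Bol} B. Bollob\'as, \emph{Relations between sets of complete subgraphs}, Proc. Fifth British Combinatorial Conference, 1976.
\bibitem{BdK} I.M. Bomze and E. de Klerk, \emph{Solving standard quadratic optimization problems via linear, semidefinite and copositive programming}, J. Global Optim. 24 (2002).
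\bibitem{FF} K. Fang and H. Fawzi, \emph{The sum-of-squares hierarchy on the sphere and applications in quantum information theory}, Math. Program. 190 (2021).
\bibitem{Gri} D. Grigoriev, \emph{Complexity of Positivstellensatz proofs for the knapsack}, Comput. Complexity 10 (2001).
\bibitem{HNW} A.W. Harrow, A. Natarajan and X. Wu, \emph{Tight SoS-degree bounds for approximate Nash equilibria}, Proc. CCC, 2016.
\bibitem{HN} J.W. Helton and J. Nie, \emph{Semidefinite representation of convex sets}, Math. Program. 122 (2010).
\bibitem{dKLP} E. de Klerk, M. Laurent and P.A. Parrilo, \emph{A PTAS for the minimization of polynomials of fixed degree over the simplex}, Theoret. Comput. Sci. 361 (2006).
\bibitem{dKLS} E. de Klerk, M. Laurent and Z. Sun, \emph{An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex}, Math. Program. 151 (2015).
\bibitem{Las01} J.B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001).
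\bibitem{Las09} J.B. Lasserre, \emph{Convexity in semialgebraic geometry and polynomial optimization}, SIAM J. Optim. 19 (2009).
\bibitem{LV} M. Laurent and L.F. Vargas, \emph{Finite convergence of sum-of-squares hierarchies for the stability number of a graph}, SIAM J. Optim. 32 (2022).
\bibitem{MS} T.S. Motzkin and E.G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math. 17 (1965).
\bibitem{Pot} A. Potechin, \emph{Sum of squares lower bounds from symmetry and a good story}, Proc. ITCS, 2019.
\bibitem{Put} M. Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J. 42 (1993).
\bibitem{Sch} K. Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann. 289 (1991).
\bibitem{Slot} L. Slot, \emph{Sum-of-squares hierarchies for polynomial optimization and the Christoffel-Darboux kernel}, SIAM J. Optim. 32 (2022), arXiv:2111.04610.
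\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{ZG} Y. Zhao and T. Gan, \emph{Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares}, arXiv:2610.26976 (2026).
\end{thebibliography}

\end{document}
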